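\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\trn}{^{\mathrm T}}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Exact coupling thresholds for decentralized adaptive synchronization of nonidentical Lurie systems with gain-bounded links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The decentralized speed-gradient controller of Fradkov and Junussov is studied for Lurie systems matched to a strictly passive leader with bounded input. The links have bounded $L_2$ gains and may have memory. Synchronization is proved under the condition $\Lambda<r_*$, where $\Lambda$ depends only on the weighted digraph and $r_*$ is found from a matrix inequality for one node. The threshold is exact for every digraph and every such leader with linearly independent output transfer functions: if $\Lambda>r_*$, synchronization fails for some admissible nonlinearity, leader input, adaptation gains and links with memory. An explicit corollary is sharp already for memoryless linear links. For a hyper-minimum-phase leader with bounded motion, one more tunable gain per node gives a threshold set by the zero dynamics and tolerates matched links of any finite gain. For this class of links and scalar outputs, no output feedback has a larger threshold.
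\end{abstract}

\section{Introduction}

Decentralized adaptive control is the natural tool when the nodes of a network are uncertain and each regulator sees only its own node. Interconnections that enter through the control channel can be suppressed by adaptive gains \cite{GS}. The other interconnections are usually required to be weak \cite{Ioannou}, and the question is how weak they must be.

Fradkov and Junussov \cite{FJ} studied this question for leader-follower synchronization of $d$ nonidentical Lurie systems by output feedback; see also \cite{DF,FJ13}. Their main theorem requires the weighted in-degree of each node to be less than $\rho_*/(4d\kappa)$. Here $\rho_*$ is the stability degree of the leader matrix and $\kappa$ is the condition number of a Lyapunov matrix. (In fact $\rho_*$ has to be replaced by the decay rate $\rho$ of the Lyapunov function, see Remark~\ref{r:counter}.) The approach was extended to disturbances and delays in \cite{FGS}, and to hyper-minimum-phase nodes with time-varying delays by Selivanov, Fradkov and Fridman \cite{SFF}. Recent nonadaptive results include matrix inequalities of fixed size for practical synchronization by state feedback \cite{ACF} and edge-wise dissipativity tests \cite{SCES}. All these conditions are sufficient ones. To our knowledge, the largest coupling that the adaptive controller tolerates has not been found.

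In this paper we find it for links with given $L_2$ gains. For the controller of \cite{FJ}, under its passivity and matching assumptions and with a bounded leader input, we prove synchronization when a graph index $\Lambda$ is less than a node margin $r_*$ (Theorem~\ref{t:suff}). In particular, the in-degree bound improves from
\[
\frac{\rho}{4d\kappa}\qquad\text{to}\qquad\frac{\rho\sqrt\kappa}{2(1+\kappa)},
\]
that is, by a factor of at least $d\sqrt\kappa$. Theorem~\ref{t:nec} shows that $r_*$ cannot be increased for any graph and any leader with linearly independent output transfer functions, if links with memory and all adaptation gains are admitted. Theorem~\ref{t:static} shows that the explicit bound is the best one in terms of $\rho,\kappa,d$, even for memoryless linear links. Theorem~\ref{t:ext} treats hyper-minimum-phase leaders with bounded motion and matched links of arbitrary finite gain. For scalar outputs and links with memory its threshold is optimal among all output feedbacks, including centralized ones.

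The sufficiency proofs combine the usual speed-gradient Lyapunov function with a small-gain argument. The Riccati inequality is a constrained form of the one for the complex stability radius \cite{HP}. Destabilizing time-varying operators built with the S-procedure go back to \cite{MT,Shamma}, and a converse passivity theorem was obtained in this way in \cite{KS}. In those works the destabilizing operator is chosen freely from a large class. Here the worst passive feedback has to be produced by the given nonlinear adaptation law, at all nodes at once and from a single leader input. This is the main step of the proof of Theorem~\ref{t:nec}.

As an example, the thresholds are estimated for the network of Chua circuits from \cite{FJ}.

\section{Auxiliary results}

We write $|x|$ for the Euclidean norm, $\|x\|_T$ for the norm in $L_2(0,T)$, and $\|x\|$ for the norm in $L_2(0,\infty)$. Real quadratic forms are extended to complex vectors as Hermitian forms.

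\subsection{Yakubovich--Kalman lemma and the node margin}

The following version of the Yakubovich--Kalman lemma can be found in \cite{Rantzer}.

\begin{lemma}\label{l:kyp}
Let $(F,G)$ be a real controllable pair with $F$ Hurwitz, and let $Q$ be a real quadratic form. Suppose that $Q(z,w)\ge0$ for all complex $z,w$ such that $\ii\omega z=Fz+Gw$ for some $\omega\in\R$. Then there is a real matrix $P=P\trn$ such that $2z\trn P(Fz+Gw)\le Q(z,w)$ for all real $z,w$.
\end{lemma}

Fix $A\in\R^{n\times n}$ and nonzero $B,c\in\R^n$. A \emph{test pair} is a smooth function $(z,v)$ with values in $\R^n\times\R$ and compact support in $(0,\infty)$. Its \emph{residual} is $w=\dot z-Az-Bv$.

\begin{lemma}\label{l:test}
Let $Q$ be a real quadratic form, $\ii\omega\hat z=A\hat z+B\hat v+\hat w$ and $Q(\hat z,\hat v,\hat w)<0$. Then $\int Q(z,v,w)\,dt<0$ for some test pair. If $c\trn\hat z=0$, one can take $c\trn z\equiv0$.
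\end{lemma}

\begin{proof}
Take a smooth real $\phi$ with compact support in $(0,1)$ and $\|\phi\|=1$. The residual of $J^{-1/2}\phi(t/J)e^{\ii\omega t}(\hat z,\hat v)$ differs from $J^{-1/2}\phi(t/J)e^{\ii\omega t}\hat w$ by $O(1/J)$ in $L_2$. So the integral of $Q$ along this complex pair is negative for large $J$. It is the sum of the integrals along the real and imaginary parts, and one of these is negative.
\end{proof}

In the rest of this subsection we assume that for some $H=H\trn>0$ and $\rho>0$
\begin{equation}\label{H}
HA+A\trn H\le-\rho H,\qquad HB=c .
\end{equation}
Then $A$ is Hurwitz and $c\trn B>0$. Let $h_-$ and $h_+$ be the least and the greatest eigenvalues of $H$, and let $\kappa=h_+/h_-$.

\begin{definition}
The \emph{node margin} $r_*$ is the supremum of the numbers $r>0$ for which there are $P=P\trn>0$ and $\lambda>0$ with
\begin{equation}\label{P}
PA+A\trn P+P^2+r^2I\le0,\qquad PB=\lambda c .
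\end{equation}
\end{definition}

By the Schur complement, \eqref{P} is a linear matrix inequality in $P,\lambda,r^2$.

\begin{lemma}\label{l:margin}
{\rm(a)} $r_*\ge r_H:=\rho\sqrt\kappa/(1+\kappa)$.

{\rm(b)} If $r>r_*$, there is a test pair with $\int v\,c\trn z\,dt=0$ and $\|w\|<r\|z\|$.
\end{lemma}

\begin{proof}
(a) Put $\lambda=\rho/(h_-+h_+)$ and $P=\lambda H$. Then $r_H^2=\lambda^2h_-h_+$ and, as in the proof of the Kantorovich inequality,
\[
PA+A\trn P+P^2+r_H^2I\le\lambda^2(H-h_-I)(H-h_+I)\le0 .
\]

(b) Suppose there is no such pair. On the linear space of test pairs consider the forms $\mathcal F=\|w\|^2-r^2\|z\|^2$ and $\mathcal G=2\int v\,c\trn z\,dt$. The joint range of two real quadratic forms is a convex cone \cite{Dines}, and here it misses the ray $\{(s,0):s<0\}$. By separation, $\alpha\mathcal F+\lambda\mathcal G\ge0$ for some $(\alpha,\lambda)\ne0$ with $\alpha\ge0$. Since $\mathcal G$ takes both signs, $\alpha>0$, and we may take $\alpha=1$.

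By Lemma~\ref{l:test}, the form $Q=|w|^2-r^2|z|^2+2\lambda v\,c\trn z$ satisfies the hypothesis of Lemma~\ref{l:kyp} for the controllable pair $(A,[B\ \ I])$. So for some $P=P\trn$ and all real $z,v,w$
\[
2z\trn P(Az+Bv+w)\le|w|^2-r^2|z|^2+2\lambda v\,c\trn z .
\]
Both sides are affine in $v$, hence $PB=\lambda c$. Setting $w=Pz$ gives the inequality in \eqref{P}. Next, $P>0$ because $A$ is Hurwitz, and $\lambda>0$ because $\lambda c\trn B=B\trn PB$. This contradicts $r>r_*$.
\end{proof}

\subsection{Links and the graph index}

A \emph{link of gain at most $a$} is a causal map $\varphi$ that takes continuous signals $x$, given together with their initial history, to locally square integrable signals, and satisfies
\begin{equation}\label{gain}
\|\varphi[x]\|_T\le a\|x\|_T+b\qquad\text{for all }T>0 .
\end{equation}
The constant $b$ may depend on the initial history only. A continuous function $f$ with $|f(x)|\le L|x|$ is a link with $a=L$, $b=0$. If $h(t)\ge0$ is a bounded delay with $\dot h\le\delta<1$, then $f(x(t-h(t)))$ is a link with $a=L/\sqrt{1-\delta}$.

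Let numbers $a_{ij}\ge0$, $i,j=1,\dots,d$, with $a_{ii}=0$ be given. They define a weighted digraph with maximal in-degree $D=\max_i\sum_ja_{ij}$.

\begin{definition}
The \emph{graph index} $\Lambda$ is the largest $r\ge0$ for which there are vectors $\xi_1,\dots,\xi_d\in\R^d$, not all zero, with
\begin{equation}\label{index}
r|\xi_i|\le\sum_{j=1}^da_{ij}|\xi_i-\xi_j|,\qquad i=1,\dots,d .
\end{equation}
\end{definition}

The maximum exists by homogeneity and compactness. Vectors satisfying \eqref{index} with $r=\Lambda$, not all zero, will be called \emph{extremal}. We have
\[
D\le\Lambda\le2D .
\]
For the lower bound take a single nonzero $\xi_i$. For the upper bound apply \eqref{index} to the longest vector.

\begin{remark}
For a bipartite graph with all in-degrees equal to $D$, the choice $\xi_i=\pm\xi$ gives $\Lambda=2D$. For an acyclic graph $\Lambda=D$, since some node has $\xi_i\ne0$ and $\xi_j=0$ whenever $a_{ij}>0$. In general, as in vector relaxations of cut problems \cite{GW}, one can pass to the Gram matrix $X\ge0$ of trace one. Then \eqref{index} reads $r^2X_{ii}\le\big(\sum_ja_{ij}(X_{ii}+X_{jj}-2X_{ij})^{1/2}\big)^2$. The right-hand side is concave in $X$, so $\Lambda$ is found by bisection over convex feasibility problems.
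\end{remark}

\begin{lemma}\label{l:small}
For each $r>\Lambda$ there is a constant $K$, depending only on $r$ and the graph, with the following property. If vectors $\xi_i$ of a real Hilbert space and a number $b\ge0$ satisfy $r|\xi_i|\le\sum_ja_{ij}|\xi_i-\xi_j|+b$ for all $i$, then $\max_i|\xi_i|\le Kb$. If $r>2D$, one can take $K=1/(r-2D)$.
\end{lemma}

\begin{proof}
The span of $d$ vectors embeds isometrically in $\R^d$. The function $\max_i\big(r|\xi_i|-\sum_ja_{ij}|\xi_i-\xi_j|\big)$ is continuous and positively homogeneous on $(\R^d)^d$. Since $r>\Lambda$, it is positive on the compact set $\max_i|\xi_i|=1$. Let $1/K$ be its minimum there. Considering the longest vector gives $1/K\ge r-2D$.
\end{proof}

\begin{lemma}\label{l:links}
Let $z_i$ be continuous and $w_i$ bounded measurable $T$-periodic signals with
\begin{equation}\label{budget}
\|w_i\|_T\le S_i:=\sum_ja_{ij}\|z_i-z_j\|_T,\qquad i=1,\dots,d .
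\end{equation}
Then there are linear links $\varphi_{ij}$ of gain at most $a_{ij}$ and memory at most $2T$ such that $\sum_j\varphi_{ij}[z_i-z_j]=w_i$ for almost all $t\ge0$.
\end{lemma}

\begin{proof}
Put $\delta_{ij}=z_i-z_j$. If $a_{ij}\|\delta_{ij}\|_T=0$, let $\varphi_{ij}=0$. Otherwise, for $kT\le t<(k+1)T$, $k\ge0$, let
\begin{equation}\label{replay}
\varphi_{ij}[x](t)=\frac{a_{ij}\,w_i(t)}{S_i\|\delta_{ij}\|_T}\int_{(k-1)T}^{kT}\delta_{ij}(s)\trn x(s)\,ds .
\end{equation}
By the Cauchy--Schwarz inequality and \eqref{budget}, the norm of the output over one period is at most $a_{ij}$ times the norm of $x$ over the preceding period. This gives \eqref{gain} with $b=a_{ij}\|x\|_{L_2(-T,0)}$. If $S_i>0$, the outputs $\varphi_{ij}[\delta_{ij}]=a_{ij}\|\delta_{ij}\|_Tw_i/S_i$ sum to $w_i$. If $S_i=0$, then $w_i=0$ almost everywhere.
\end{proof}

Signals satisfying \eqref{budget} will be built by time sharing. For a signal $f$ on $[0,T_1)$ and $\xi\in\R^m$, let $\xi\circ f$ be the $mT_1$-periodic signal equal to $\xi^{(k)}f(t-(k-1)T_1)$ on $[(k-1)T_1,kT_1)$, $k=1,\dots,m$. It is linear in $\xi$, and
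\begin{equation}\label{share}
\|\xi\circ f\|_{mT_1}=|\xi|\,\|f\|_{T_1}.
\end{equation}

\section{Main result}

\subsection{Problem statement. Adaptive controller structure}

The leader and the followers $i=1,\dots,d$ are described by
\begin{align}
\dot{\bar x}&=A\bar x+B(\bar u+\psi_0(\bar y)),&\bar y&=C\trn\bar x,\label{leader}\\
\dot x_i&=A_ix_i+B_iu_i+B\psi_0(y_i)+\sum_{j\ne i}\varphi_{ij}[x_i-x_j],&y_i&=C\trn x_i .\label{net}
\end{align}
The states lie in $\R^n$, the outputs in $\R^l$, and the inputs are scalar. The vector $B$ is nonzero, $\psi_0\colon\R^l\to\R$ is continuous, and $\bar u$ is bounded and piecewise continuous. The matrices $A_i,B_i$ and the links are unknown. The control goal is
\begin{equation}\label{goal}
z_i(t):=x_i(t)-\bar x(t)\to0\quad\text{as }t\to\infty,\qquad i=1,\dots,d .
\end{equation}

Fix $g\in\R^l$ and put $c=Cg$, $e_i=g\trn(y_i-\bar y)=c\trn z_i$ and $\chi(s)=C\trn(sI-A)^{-1}B$. The controller of \cite{FJ} is
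\begin{equation}\label{ctrl}
u_i=\tau_i\trn\sigma_i,\qquad\dot\tau_i=-e_i\Gamma_i\sigma_i,\qquad\Gamma_i=\Gamma_i\trn>0,
\end{equation}
with the regressor
\begin{equation}\label{reg}
\sigma_i=\col(y_i,\bar u).
\end{equation}

Solutions are locally absolutely continuous. We assume that they exist locally and can be continued while they remain bounded. This is automatic for continuous memoryless links and for the links \eqref{replay}.

\subsection{Synchronization conditions}

We use the following assumptions.

\medskip
A1) Each $\varphi_{ij}$ is a link of gain at most $a_{ij}$. The constant in \eqref{gain} is denoted by $b_{ij}$.

A2) (Matching.) There are $\nu_i\in\R^l$ and $\theta_i>0$ with $A=A_i+B_i\nu_i\trn C\trn$ and $B=\theta_iB_i$.

A3) (Passivity.) Relations \eqref{H} hold for some $H=H\trn>0$ and $\rho>0$. The function $\psi_0$ is $g$-monotonically decreasing, that is, $(y-y')\trn g\,(\psi_0(y)-\psi_0(y'))\le0$ for all $y,y'$.
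\medskip

In \cite{FJ} the links are memoryless and Lipschitz, with $a_{ij}=|\alpha_{ij}|L_{ij}$ in the notation of that paper, and \eqref{H} is derived from frequency conditions on $g\trn\chi$. Boundedness of $\bar u$ and the equalities $\varphi_{ij}(0)=0$ are implicit there.

\begin{theorem}\label{t:suff}
Let A1--A3 hold and
\begin{equation}\label{cond}
\Lambda<r_* .
\end{equation}
Then for all $\Gamma_i=\Gamma_i\trn>0$ every solution of \eqref{leader}, \eqref{net}, \eqref{ctrl}, \eqref{reg} is defined and bounded on $[0,\infty)$, the errors $z_i$ belong to $L_2(0,\infty)$, and the goal \eqref{goal} is achieved.
\end{theorem}

\begin{proof}
By A3,
\[
\tfrac{d}{dt}\,\bar x\trn H\bar x\le-\rho\,\bar x\trn H\bar x+2c\trn\bar x\,(\bar u+\psi_0(0)),
\]
so $\bar x$ is bounded. Put $\tau_i^*=\col(\nu_i,\theta_i)$, $\tilde\tau_i=\tau_i-\tau_i^*$ and $w_i=\sum_j\varphi_{ij}[z_i-z_j]$. By A2, the closed loop is equivalent to \eqref{leader} together with
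\begin{equation}\label{err}
\begin{aligned}
\dot z_i&=Az_i+B\big(\theta_i^{-1}\tilde\tau_i\trn\sigma_i+\psi_0(y_i)-\psi_0(\bar y)\big)+w_i,\\
\dot{\tilde\tau}_i&=-e_i\Gamma_i\sigma_i .
\end{aligned}
\end{equation}
Choose $r>\Lambda$, $P$ and $\lambda$ satisfying \eqref{P}, and let
\begin{equation}\label{V}
V_i=z_i\trn Pz_i+\lambda\theta_i^{-1}\tilde\tau_i\trn\Gamma_i^{-1}\tilde\tau_i .
\end{equation}
Since $z_i\trn PB=\lambda e_i$, the terms of $\dot V_i$ containing $\tilde\tau_i$ cancel, and the term containing $\psi_0$ is nonpositive. Therefore
\[
\dot V_i\le-r^2|z_i|^2-|Pz_i|^2+2z_i\trn Pw_i\le|w_i|^2-r^2|z_i|^2 .
\]
For every $T$ in the interval of existence we obtain
\begin{equation}\label{diss}
V_i(T)+r^2\|z_i\|_T^2\le V_i(0)+\|w_i\|_T^2 .
\end{equation}
Let $b=\max_i\big(V_i(0)^{1/2}+\sum_jb_{ij}\big)$. By \eqref{diss} and A1,
\[
r\|z_i\|_T\le\sum_ja_{ij}\|z_i-z_j\|_T+b .
\]
Apply Lemma~\ref{l:small} in the space $L_2(0,T)$ and then use \eqref{diss} again. This gives
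\begin{equation}\label{bounds}
\|z_i\|_T\le Kb,\qquad V_i(T)^{1/2}\le V_i(0)^{1/2}+\|w_i\|_T\le(1+2DK)b .
\end{equation}
These bounds do not depend on $T$. Hence the solution is bounded and exists for all $t\ge0$, and $z_i,w_i\in L_2(0,\infty)$. By \eqref{err}, $\dot z_i$ is the sum of a bounded function and an $L_2$ function, so $z_i$ is uniformly continuous. A uniformly continuous $L_2$ function tends to zero.
\end{proof}

Lemma~\ref{l:margin}(a) and the bound $\Lambda\le2D$ give an explicit condition.

\begin{corollary}\label{c:explicit}
Under A1--A3 the conclusions of Theorem~\ref{t:suff} hold if $\Lambda<\rho\sqrt\kappa/(1+\kappa)$. In particular, they hold if
\begin{equation}\label{degree}
\sum_{j=1}^da_{ij}<\frac{\rho\sqrt\kappa}{2(1+\kappa)},\qquad i=1,\dots,d .
\end{equation}
\end{corollary}

\begin{remark}
If $2D<r$, then \eqref{bounds} gives $V_i(t)^{1/2}\le rb/(r-2D)$ for all $i$ and $t$. So the transient bound is also free of the factor $d$.
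\end{remark}

\begin{remark}\label{r:counter}
Theorem 2 of \cite{FJ} is printed with the bound $\rho_*/(4d\kappa)$, where $\rho_*$ is the stability degree of $A$. Its proof takes $\rho$ in \eqref{H} close to $\rho_*$, which the constraint $HB=c$ may prevent. For example, let $\varepsilon=0.01$, $d=2$, $g=1$, $\psi_0=0$, $\bar u=1$,
\[
A_i=A=\begin{pmatrix}-2&-1\\1&-\varepsilon\end{pmatrix},\qquad B_i=B=C=\begin{pmatrix}1\\0\end{pmatrix},
\]
and $\varphi_{12}(x)=\varphi_{21}(x)=\col(0,\varepsilon x^{(2)}/2)$. The admissible matrices are $H=\diag(1,h)$ with $(h-1)^2<8\varepsilon h$, so $\kappa<2$. Also $\rho_*=1+\varepsilon/2$. Hence $D=0.005<1/16<\rho_*/(4d\kappa)$. Yet $z_1=-z_2=\col(0,1)$, $\tilde\tau_1=-\tilde\tau_2=\col(0,1)$ is a constant solution of \eqref{err}. With $\rho$ in place of $\rho_*$ the theorem of \cite{FJ} is correct, and it is contained in Corollary~\ref{c:explicit}.
\end{remark}

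\subsection{Necessity of the conditions}

Like the theorem of \cite{FJ}, Theorem~\ref{t:suff} covers all admissible nonlinearities, leader inputs and adaptation gains. In this generality its threshold is exact for each graph and each leader satisfying the independence condition below. That condition always holds if $l=1$. It also holds if $(A,B)$ is controllable and $\operatorname{rank}C=l$.

\begin{theorem}\label{t:nec}
Let \eqref{H} and A2 hold, let $\psi_0=0$, and let the entries of $\chi(s)$ be linearly independent over $\R$. If $\Lambda>r_*$, then there are matrices $\Gamma_i=\Gamma_i\trn>0$, a bounded periodic input $\bar u$ and linear links with finite memory satisfying A1, for which the system \eqref{leader}, \eqref{net}, \eqref{ctrl}, \eqref{reg} has a periodic solution violating \eqref{goal}.
\end{theorem}

\begin{proof}
\emph{Step 1. One node with one tunable gain.} By Lemma~\ref{l:margin}(b) there is a test pair $(z^0,v)$, supported in some interval $(0,T_0)$, with $\int v\,c\trn z^0dt=0$ and with residual $w^0$ satisfying $\|w^0\|<\Lambda\|z^0\|$. Take $E>0$ so large that
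\[
\vartheta^0(t)=\Big(E^2-2\int_0^tv\,c\trn z^0\,ds\Big)^{1/2}
\]
is real and positive on $[0,T_0]$, and put $u^0=v/\vartheta^0$. Then
\[
\dot\vartheta^0=-u^0c\trn z^0,\qquad v=\vartheta^0u^0,\qquad\vartheta^0(0)=\vartheta^0(T_0)=E .
\]
Thus $v$ is the output of an adaptation loop with the regressor $u^0$.

Take a smooth $\R^n$-valued $f$ with compact support in $(0,1)$ and $\int c\trn f\,dt=E$. Define $(z,u)$ on $[0,T_1]$, $T_1=JT_0+2$, by concatenating $(-f,1)$ on a unit interval, $J$ copies of $(z^0,u^0)$, and $(f,1)$ on a unit interval. Put
\[
\vartheta(t)=-\int_0^tu\,c\trn z\,ds,\qquad w=\dot z-Az-B\vartheta u .
\]
The function $\vartheta$ goes from $0$ to $E$, repeats $\vartheta^0$ $J$ times, and returns to $0$. On each middle piece $w$ is a copy of $w^0$. The contribution of the two end pieces to $\int(|w|^2-\Lambda^2|z|^2)\,dt$ does not depend on $J$. So we can fix $J$ with
\begin{equation}\label{strict}
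\|w\|_{T_1}<\Lambda\|z\|_{T_1}.
\end{equation}
Note that $z$ is smooth and vanishes near $0$ and $T_1$.

\emph{Step 2. The leader.} Let $\bar u$ be the $T_1$-periodic extension of $u$. Since $A$ is Hurwitz, \eqref{leader} has a $T_1$-periodic solution $\bar x$. Put $\bar\sigma=\col(\bar y,\bar u)$.

The entries of $\bar\sigma$ are linearly independent. Indeed, suppose $p\trn\bar y+q\bar u=0$ almost everywhere. The input equals $1$ just before $t=1$ and $0$ just after it, while $\bar y$ is continuous. Hence $q=0$. At $t=1$ the $k$th derivative of $\bar x$ jumps by $-A^{k-1}B$. So $p\trn C\trn A^{k-1}B=0$ for all $k\ge1$. This means $p\trn\chi\equiv0$, and $p=0$.

Put $T=2dT_1$. By this independence, the linear map $\zeta\mapsto\int_0^T\bar\sigma\,c\trn\zeta\,dt$ takes the smooth $T$-periodic $\R^n$-valued functions onto $\R^{l+1}$. Hence there is a smooth $T$-periodic $n\times(l+1)$ matrix $R(t)$ with
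\begin{equation}\label{R}
\int_0^T\bar\sigma\,c\trn R\,dt=I .
\end{equation}

\emph{Step 3. The followers.} Take extremal vectors and replace each $\xi_i$ by $\col(\xi_i,-\xi_i)\in\R^{2d}$. Then \eqref{index} still holds with $r=\Lambda$, and the coordinates of each $\xi_i$ sum to zero. Let $\zeta_i=\xi_i\circ z$. Since $\bar\sigma$ is $T_1$-periodic and $\vartheta(T_1)=0$,
\begin{equation}\label{mean}
\int_0^T\bar\sigma\,c\trn\zeta_i\,dt=0,\qquad-\int_0^t\bar u\,c\trn\zeta_i\,ds=(\xi_i\circ\vartheta)(t).
\end{equation}
We look for errors of the form $z_i=\varepsilon(\zeta_i+Rp_i)$ with $p_i\in\R^{l+1}$ and small $\varepsilon>0$. The regressor is then $\sigma_i=\bar\sigma+\col(C\trn z_i,0)$. By \eqref{R} and \eqref{mean},
\[
\int_0^T\sigma_ie_i\,dt=\varepsilon\big(p_i+\varepsilon Q_i(p_i)\big),
\]
where $Q_i$ is a polynomial map independent of $\varepsilon$. By the implicit function theorem this integral vanishes for some $p_i=O(\varepsilon)$. If $\xi_i=0$ we take $p_i=0$. Define
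\[
\Gamma_i=\theta_i\diag(\varepsilon I_l,1),\qquad\tilde\tau_i(t)=-\Gamma_i\int_0^t\sigma_ie_i\,ds,
\]
\[
w_i=\dot z_i-Az_i-B\theta_i^{-1}\tilde\tau_i\trn\sigma_i .
\]
The signals $z_i,\tilde\tau_i,w_i$ are $T$-periodic and satisfy \eqref{err} exactly.

\emph{Step 4. The links.} Uniformly in $t$, the first $l$ entries of $\theta_i^{-1}\tilde\tau_i$ are $O(\varepsilon^2)$, and by \eqref{mean} the last one is $\varepsilon\,\xi_i\circ\vartheta+O(\varepsilon^2)$. Therefore
\[
z_i=\varepsilon\,\xi_i\circ z+O(\varepsilon^2),\qquad w_i=\varepsilon\,\xi_i\circ w+O(\varepsilon^2).
\]
By \eqref{share} and \eqref{index},
\[
\sum_ja_{ij}\|z_i-z_j\|_T-\|w_i\|_T\ge\varepsilon|\xi_i|\big(\Lambda\|z\|_{T_1}-\|w\|_{T_1}\big)-O(\varepsilon^2).
\]
If $\xi_i\ne0$, the right-hand side is positive for small $\varepsilon$ by \eqref{strict}. If $\xi_i=0$, then $w_i=0$. Thus \eqref{budget} holds, and Lemma~\ref{l:links} provides links that generate the signals $w_i$. With these links, $x_i=\bar x+z_i$ and $\tau_i=\tau_i^*+\tilde\tau_i$ form a periodic solution. For small $\varepsilon$ we have $z_i\not\equiv0$ whenever $\xi_i\ne0$, so \eqref{goal} fails.
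\end{proof}

The links in Theorem~\ref{t:nec} have memory. The next theorem stays within the class of links of \cite{FJ} and shows that Corollary~\ref{c:explicit} is sharp on every graph.

\begin{theorem}\label{t:static}
Let $\rho>0$, $\kappa\ge1$, and let the graph satisfy $\Lambda\ge\rho\sqrt\kappa/(1+\kappa)$. Then there is a network with $n=2d+1$ and linear time-invariant memoryless links that satisfies A1--A3 with these $a_{ij},\rho,\kappa$, and has an initial state from which no inputs $u_i$ achieve \eqref{goal}.
\end{theorem}

\begin{proof}
Put $k=\sqrt\kappa$, $r=\rho/(k+k^{-1})\le\Lambda$, $\omega=r(k-k^{-1})/2$, and
\[
F=\begin{pmatrix}-\rho/2&\omega k\\-\omega/k&-\rho/2\end{pmatrix},\quad H_0=\begin{pmatrix}1&0\\0&\kappa\end{pmatrix},\quad p=\begin{pmatrix}k\\1\end{pmatrix},\quad q=\begin{pmatrix}1\\k\end{pmatrix}.
\]
Then $H_0F+F\trn H_0=-\rho H_0$, $Fp=-rq$ and $|p|=|q|$. Let
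\[
A_i=A=\diag(-\rho/2,\,I_d\otimes F),\qquad B_i=B=C=\col(1,0,\dots,0),
\]
$g=1$ and $\psi_0=0$. Assumptions A2 and A3 hold with $H=\diag(1,I_d\otimes H_0)$, whose condition number is $\kappa$.

For extremal vectors $\xi_i$ put $\hat z_i=\col(0,\xi_i\otimes p)$, $\hat w_i=\col(0,r\xi_i\otimes q)$ and $\delta_{ij}=\hat z_i-\hat z_j$. Then $A\hat z_i+\hat w_i=0$, and $|\hat w_i|\le S_i:=\sum_ja_{ij}|\delta_{ij}|$ by \eqref{index}. Define
\[
\varphi_{ij}(x)=\frac{a_{ij}\,\hat w_i\,\delta_{ij}\trn x}{S_i|\delta_{ij}|}
\]
if $a_{ij}|\delta_{ij}|\ne0$, and $\varphi_{ij}=0$ otherwise. These maps have norms at most $a_{ij}$, and $\sum_j\varphi_{ij}(\delta_{ij})=\hat w_i$. They do not depend on the first coordinate of $x$. Hence the last $2d$ coordinates of the errors obey an autonomous system that contains no control. Started from $z_i(0)=\hat z_i$, this system stays at a nonzero equilibrium.
\end{proof}

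The graph whose only nonzero weights are $a_{12}=a_{21}=D$ has $\Lambda=2D$. So the right-hand side of \eqref{degree} cannot be increased for any $\rho$, $\kappa$ and $d\ge2$.

\subsection{Extended controller for hyper-minimum-phase nodes}

We now add one entry to the regressor in \eqref{ctrl}:
\begin{equation}\label{reg2}
\sigma_i=\col(y_i,\bar u,e_i).
\end{equation}
A tunable error gain is the standard device of passification \cite{F03,SFF} and of the suppression of matched interconnections \cite{GS}. Our aim is to find the threshold it gives. Let $n\ge2$, and replace A1 and A3 by the following assumptions.

\medskip
B1) The links in \eqref{net} have the form $\varphi_{ij}+B\mu_{ij}$, where $\varphi_{ij}$ has gain at most $a_{ij}$ and $\mu_{ij}$ is a scalar-valued link of arbitrary finite gain.

B3) The leader is hyper-minimum-phase: $c\trn B>0$ and the polynomial $\det(sI-A)\,g\trn\chi(s)$ is Hurwitz. The function $\psi_0$ is the sum of a $g$-monotonically decreasing function and a globally Lipschitz one. The motion $\bar x$ is bounded.
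\medskip

Let the columns of $N$ form an orthonormal basis of $\ker c\trn$, and put
\[
M=N\trn\Big(I-\frac{Bc\trn}{c\trn B}\Big),\qquad F=MAN .
\]
Then $MN=I$, and $\ker M$ is spanned by $B$. Cramer's rule in the basis $(N,B)$ gives $\det(sI-A)\,g\trn\chi(s)=c\trn B\det(sI-F)$. So the matrix $F$ of the zero dynamics is Hurwitz. Using the spectral norm, define
\begin{equation}\label{r0}
r_0=\Big(\sup_{\omega\in\R}\big|(\ii\omega I-F)^{-1}M\big|\Big)^{-1}.
\end{equation}
Note that
\begin{equation}\label{zero}
\ii\omega\eta=F\eta+Mw\iff\ii\omega N\eta=AN\eta+Bv+w\ \text{ for some }v\in\mathbb C .
\end{equation}

\begin{theorem}\label{t:ext}
Let A2 and B3 hold.

{\rm(a)} If $\Lambda<r_0$, then for all links satisfying B1 and all $\Gamma_i=\Gamma_i\trn>0$ the controller \eqref{ctrl}, \eqref{reg2} keeps every solution bounded and achieves \eqref{goal}.

{\rm(b)} If $\Lambda>r_0$ and $l=1$, then there are linear links with finite memory satisfying B1 for which no controller using $y_1,\dots,y_d$, $\bar x$ and $\bar u$ achieves \eqref{goal} for all initial data. This is so even if the controller is centralized and the whole model is known.
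\end{theorem}

\begin{proof}
(a) The pair $(F,M)$ is controllable because $M$ is onto. Apply Lemma~\ref{l:kyp} to the form $|w|^2-r_0^2|\eta|^2$, denote the resulting matrix by $P_0$, and set $w=M\trn P_0\eta$. We get
\[
2\eta\trn P_0F\eta+|M\trn P_0\eta|^2\le-r_0^2|\eta|^2,
\]
and $P_0>0$ since $F$ is Hurwitz. Put $P=M\trn P_0M+cc\trn$ and $\lambda=c\trn B$. Then $P>0$, $PB=\lambda c$ and $PN=M\trn P_0$. Fix $r\in(\Lambda,r_0)$. For $z=N\eta$,
\[
z\trn(PA+A\trn P+P^2+r^2I)z\le(r^2-r_0^2)|\eta|^2 .
\]
So this form is negative definite on $\ker c\trn$. By Finsler's lemma there is $k_0$ with
\[
PA+A\trn P+P^2+r^2I\le2\lambda k_0\,cc\trn .
\]

Write $\psi_0=\psi_1+\psi_2$, where $\psi_1$ is $g$-monotonically decreasing and $\psi_2$ is Lipschitz. Put $w_i=\sum_j\varphi_{ij}[z_i-z_j]$ and
\[
m_i=\psi_2(y_i)-\psi_2(\bar y)+\sum_j\mu_{ij}[z_i-z_j],\qquad Z_T=\max_j\|z_j\|_T .
\]
Then $\|m_i\|_T\le LZ_T+L'$ with $L,L'$ independent of $T$. Let $K$ be the constant of Lemma~\ref{l:small}. Choose $k>0$ so large that $\beta=\sqrt{\lambda/(2k)}$ satisfies $\beta KL\le1/2$, and take
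\[
\tau_i^*=\col\big(\nu_i,\theta_i,-\theta_i(k_0+k)\big).
\]
The error equation becomes
\[
\dot z_i=Az_i+B\big(\theta_i^{-1}\tilde\tau_i\trn\sigma_i-(k_0+k)e_i+\psi_1(y_i)-\psi_1(\bar y)+m_i\big)+w_i .
\]
For the function \eqref{V} we obtain
\[
\dot V_i\le|w_i|^2-r^2|z_i|^2-2\lambda ke_i^2+2\lambda e_im_i\le|w_i|^2-r^2|z_i|^2+\beta^2m_i^2 .
\]
Integrate and apply Lemma~\ref{l:small}, with $b$ as in Theorem~\ref{t:suff}. This gives $Z_T\le K(b+\beta LZ_T+\beta L')$, so $Z_T\le2K(b+\beta L')$. Hence $\|w_i\|_T$, $\|m_i\|_T$ and $V_i(T)$ are bounded uniformly in $T$. The proof ends as that of Theorem~\ref{t:suff}.

(b) By \eqref{r0} and \eqref{zero} there are $\omega,\hat z,\hat v,\hat w$ with $\ii\omega\hat z=A\hat z+B\hat v+\hat w$, $c\trn\hat z=0$ and $|\hat w|<\Lambda|\hat z|$. Lemma~\ref{l:test} gives a test pair $(z,v)$, supported in some $(0,T_1)$, with $c\trn z\equiv0$ and $\|w\|<\Lambda\|z\|$. For extremal vectors $\xi_i$ put $z_i=\xi_i\circ z$, $v_i=\xi_i\circ v$ and $w_i=\xi_i\circ w$. By \eqref{index} and \eqref{share}, condition \eqref{budget} holds with $T=dT_1$.

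Let $\varphi_{ij}$ be the links of Lemma~\ref{l:links}. Define $\mu_{ij}$ in the same way, with $v_i$ in place of $w_i$ in \eqref{replay}. These links have finite gains. Also $\sum_j\mu_{ij}[z_i-z_j]=v_i$, because $S_i=0$ implies $\xi_i=0$. Since $l=1$, we have $C\trn z_i\equiv0$, and $A_iz_i=Az_i$ by A2. Therefore
\[
\dot z_i=A_iz_i+\sum_j(\varphi_{ij}+B\mu_{ij})[z_i-z_j].
\]
The links are linear. So if the states $x_i$ solve \eqref{net} with inputs $u_i$, then the states $x_i+z_i$ solve \eqref{net} with the same inputs and the same outputs. A controller acts identically on these two motions. Their difference is periodic and nonzero, so they cannot both satisfy \eqref{goal}.
\end{proof}

\begin{remark}\label{r:compare}
If A3 holds as well, then $r_*\le r_0$. Indeed, let \eqref{P} hold, $c\trn z=0$ and $\ii\omega z=Az+Bv+w$. Then $0=2\operatorname{Re}z^*P(Az+Bv+w)\le|w|^2-r^2|z|^2$, and it remains to use \eqref{zero}.
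\end{remark}

\section{Example. Network of Chua circuits}

\subsection{System description}

In the example of \cite{FJ}, $g=1$, $B=C=\col(1,0,0)$ and
\[
A=\begin{pmatrix}-1&0&0\\1&-1&1\\0&-30&0\end{pmatrix}.
\]
The function $\psi_0$ is nonincreasing and the followers satisfy A2. We allow any bounded $\bar u$ and any number of nodes.

Here $\rho_*=1/2$. The $(3,2)$ entry of $e^{At}$ is $-30e^{-t/2}\sin(\omega_0t)/\omega_0$, where $\omega_0^2=119/4$. At $t=\pi/(2\omega_0)$ its square exceeds $22$. Since \eqref{H} implies $|e^{At}|^2\le\kappa$, every admissible $H$ has $\kappa>22$. Thus the in-degree bound printed in \cite{FJ} is less than $1/(176d)$.

\subsection{Evaluation of the thresholds}

Direct substitution shows that \eqref{P} holds with $r=0.12$, $\lambda=1$ and
\[
P=\begin{pmatrix}1&0&0\\0&0.48&-0.008\\0&-0.008&0.016\end{pmatrix}.
\]
By Theorem~\ref{t:suff}, the original controller synchronizes every such network with $D<0.06$. This bound is more than $10d$ times the earlier one, and more than $50$ times for the five nodes used in \cite{FJ}.

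For the extended controller, $M=N\trn$ and $F$ is the lower right $2\times2$ block of $A$. The squared singular values $s$ of $\ii\omega I-F$ are the roots of
\[
\big(\omega^2-s-\tfrac{59}{2}\big)^2+\tfrac{119}{4}-961s=0 .
\]
Their least value over $\omega$ is $119/3844$, so $r_0=\sqrt{119}/62\approx0.176$. By Theorem~\ref{t:ext}, the condition $D<0.087$ suffices, whatever the finite gains of the links entering the first equation. On a bipartite graph with all in-degrees equal to $0.088$, some links of class B1 defeat every output feedback.

The network simulated in \cite{FJ} has $D\approx0.57$. It lies outside both the earlier condition and ours. By Theorem~\ref{t:nec} and Remark~\ref{r:compare}, its synchronization cannot be deduced from A1--A3 alone.

\section{Conclusions}

For matched Lurie nodes with a strictly passive leader, the coupling tolerated by the decentralized speed-gradient controller is governed by the inequality $\Lambda<r_*$, which separates the graph from the node. The threshold is exact for links with memory and arbitrary adaptation gains, provided the output transfer functions are linearly independent. Its explicit form in terms of $\rho$ and $\kappa$ is sharp for memoryless links too. With matched links of unrestricted finite gain and scalar outputs, one more tunable parameter per node reaches the limit $r_0$ of all output feedbacks.

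We have not settled the boundary cases $\Lambda=r_*$ and $\Lambda=r_0$ in general. For a fixed node the exact threshold may also be larger if the links are memoryless or the adaptation gains are prescribed.

\end{document}
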